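# The survivable k-node-connected network design problem: the exact strength of the linear relaxation at high connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much node connectivity can be obtained at the cost of a point of the standard linear relaxation of the k-node-connected subgraph problem. Costs are arbitrary and nonnegative. For every ε > 0 we assume k ≥ C(log n)^C, where n is the number of nodes and C depends only on ε. We prove that connectivity (5/6 − ε)k is always attainable, and that 5/6 is best possible. We then strengthen the relaxation by conditions on matchings, and show that (1 − ε)k becomes attainable. In the same range, this gives a randomized polynomial time algorithm that estimates, within a factor 1 − ε, the largest node connectivity attainable under a budget. The proofs use a fixed point argument and do not give an efficient construction of the subgraph.

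*Keywords:* k-node-connected graph, Polytope, Linear relaxation, Matching, Rounding

## 1. Introduction

A network that must survive the failure of any k − 1 sites has to be k-node-connected. Given a graph G = (V, E) and costs c ≥ 0 on its edges, the *k-node-connected subgraph problem* (kNCSP) asks for a cheapest spanning subgraph with this property. Exact and approximate methods for the problem rest on the linear relaxation P(G,k) given by the trivial, cut and node-cut inequalities (Grötschel & Monma, 1990; Frank & Jordán, 1995).

Mahjoub, Diarrassouba, Mahjoub, and Taktak (2017) study this relaxation for k ≥ 3. They strengthen it by inequalities based on parity, notably the F-node-partition inequalities. Their experiments show that these inequalities help, and suggest that the problem gets easier as k grows. This leads to two questions. Does P(G,k) become exact when k is large? If not, how much is missing, and what has to be added?

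For edge connectivity, the relaxation is almost exact. Hershkowitz, Klein, and Zenklusen (2024) round a fractional k-edge-connected solution, at no extra cost, to a (k − 10)-edge-connected subgraph. Kumar and Swamy (2025) reduce the loss to at most 3.

For node connectivity, the closest work is that of Belgi and Nutov (2026), who also discuss whether the loss can be an additive constant. When k/log n tends to infinity, they show that independent sampling from a point of P(G,k) keeps connectivity (0.509 − o(1))k, and that this method cannot guarantee 0.545k. For maximizing node connectivity under a budget, they give a 4-approximation, and a randomized 1.97-approximation when the optimum is at least a large multiple of log n.

In this article we answer both questions when k is at least a suitable power of log n. The fraction of the connectivity that P(G,k) guarantees is asymptotically 5/6. The missing sixth is caused by odd cycles, of the kind cut off by F-node-partition inequalities. It is recovered by requiring large matchings across the cuts on average. This requirement can be tested accurately enough to estimate the budgeted optimum within any fixed precision. Unlike the algorithms of Belgi and Nutov, ours returns a value and not a subgraph.

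Several tools come from earlier work. Uncrossing of pairs of sets is due to Frank and Jordán (1995). Belgi and Nutov (2026) represent many node-cuts by one separating set, and mark the first edge by which a path leaves that set. We combine this idea with random contraction (Karger & Stein, 1996) and with the encoding method of Kleitman and Winston (1982). Mixing matchings along short pieces of alternating paths comes from Chekuri, Vondrák, and Zenklusen (2011).

Section 2 gives the two relaxations and states the results. Section 3 studies cross-free families of node-cuts. Section 4 reduces the node-cuts that have to be checked to polynomially many. Section 5 proves a rounding theorem, Section 6 presents the algorithm, and Section 7 concludes.

We close this section with some notation. Graphs are simple, and n = |V|. For W ⊆ V, δ(W) is the set of edges with exactly one end in W. For x ∈ ℝ^E and F ⊆ E, the *weight* of F is x(F) = Σ_{e∈F} x(e). We identify F with its incidence vector. The *marginals* of a random edge set F are the numbers Pr(e ∈ F). Connectivity always means node connectivity.

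## 2. Formulation

A *pair* T = (A,B) consists of two disjoint node sets, its *sides*. It is *proper* if both are nonempty. Let Z_T = V∖(A∪B), let δ(T) be the set of edges between A and B, and put

$$f_x(T)=|Z_T|+x(\delta(T)).$$

The linear relaxation of the kNCSP is

$$P(G,k)=\{x\in[0,1]^E:\ f_x(T)\ge k\ \text{ for every proper pair }T\}.$$

A pair (A′,B′) *refines* T if A′ ⊆ A and B′ ⊆ B. We define

$$g_x(T)=\min\{f_x(S):\ S\text{ refines }T\}.$$

For F ⊆ E, let ν_F(T) be the size of a maximum matching in F∩δ(T). By Kőnig's theorem,

$$g_F(T)=|Z_T|+\nu_F(T),\tag{1}$$

and the minimum is attained by some S with F∩δ(S) = ∅.

The *width* of T is w(T) = min{n − |A|, n − |B|}. A refinement S with an empty side has |Z_S| ≥ w(T). Hence

$$g_x(T)\ge\min\{k,w(T)\}\qquad\text{for all }x\in P(G,k).\tag{2}$$

Let R(G,k) be the set of points x ∈ P(G,k) for which some random edge set F, with marginals at most x, satisfies

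$$\mathbb E\,g_F(T)\ge\min\{k,w(T)\}\qquad\text{for every pair }T.$$

This is a polytope. By (2), it contains every k-node-connected spanning subgraph.

In the next three theorems, ε > 0 is arbitrary and C is a sufficiently large constant depending only on ε.

**Theorem 1.**

1. *If k ≥ C(log n)^C and x ∈ P(G,k), then G has a spanning subgraph of cost at most cx and connectivity at least (5/6 − ε)k.*
2. *For all k and n ≥ 3k + 3, there are G, c and x ∈ P(G,k) such that every spanning subgraph of cost at most cx has connectivity at most 5k/6.*

**Theorem 2.** *If k ≥ C(log n)^C and x ∈ R(G,k), then G has a spanning subgraph of cost at most cx and connectivity at least (1 − ε)k.*

**Theorem 3.** *Let κ be the largest connectivity of a spanning subgraph of cost at most a given budget b. For fixed ε, a randomized polynomial time algorithm returns a number κ′ such that, with probability at least 2/3, we have κ′ ≤ κ, and also κ′ ≥ (1 − ε)κ if κ ≥ C(log n)^C.*

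**Proof of Theorem 1, part 2.** Take three disjoint cliques, each with more than k nodes and with edges of cost 0. Add k node-disjoint triangles of unit cost edges, each having one node in every clique. Let x be 1 on the cliques and 1/2 on the triangles, so that cx = 3k/2.

Consider a proper pair T with |Z_T| < k. If a clique meets both sides, it contributes at least k − |Z_T| edges to δ(T). Otherwise every triangle avoiding Z_T contributes weight 1. Thus x ∈ P(G,k).

Any j edges of a triangle cover at most j + 1 nodes. So 3k/2 triangle edges cover at most 5k/2 nodes. Some clique contains at most 5k/6 of these nodes, and deleting them disconnects the subgraph. □

In this example, every k-node-connected subgraph uses two edges of each triangle. This is the F-node-partition inequality (12) of Mahjoub et al. (2017), with V₀ and F empty. The count above shows that R(G,k) implies the sum of these k inequalities.

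## 3. Structural properties

For T = (A,B) and T′ = (A′,B′), write T ≤ T′ if A ⊆ A′ and B ⊇ B′. The pairs form a lattice, with

$$T\wedge T'=(A\cap A',\,B\cup B'),\qquad T\vee T'=(A\cup A',\,B\cap B').$$

The function |Z_T| is modular, and x(δ(T)) is submodular for x ≥ 0. If S and S′ refine T and T′, then S∧S′ and S∨S′ refine T∧T′ and T∨T′. Hence f_x and g_x are submodular. Both are unchanged when the sides are exchanged.

To break ties we use

$$\omega(T)=\zeta\,\big(n^2-(|A|-|B|)^2\big)\in[0,1/4],\qquad \zeta=\frac1{4n^2}.$$

The function |A| − |B| is modular and strictly increasing. Therefore incomparable pairs satisfy

$$\omega(T)+\omega(T')\ge\omega(T\wedge T')+\omega(T\vee T')+2\zeta.\tag{3}$$

Two pairs *share* an edge uv if it lies in both δ(T) and δ(T′). In that case we always name their sides so that u ∈ A∩A′. A family is *cross-free* if any two members sharing an edge are comparable under this convention.

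The *bundle* of T at a node u is δ_u(T) = δ(u)∩δ(T). In a cross-free family, the bundles at a given node form a laminar family. Put

$$\psi_x(T)=\sum_{u\in V}\min\{1,x(\delta_u(T))\}-x(\delta(T)).$$

For an edge set F, this is the number of nodes covered by F∩δ(T) minus the number of its edges. So ψ_F(T) ≤ ν_F(T), with equality when F∩δ(T) is a union of disjoint stars.

**Lemma 1.** *Let 𝒯 be cross-free and x ∈ [0,1]^E. There is a vector 0 ≤ x′ ≤ x, integral if x is, such that for all T ∈ 𝒯:*

1. *g_{x′}(T) = g_x(T);*
2. *every edge of δ(T) with positive value in x′ has an end u with x′(δ_u(T)) ≤ 1.*

**Proof.** Take x′ minimal subject to 1, among integral vectors if x is integral. Call a refinement of T *optimal* if it attains g_{x′}(T). By minimality, each positive edge e lies in δ(S_e) for an optimal refinement S_e of some T_e ∈ 𝒯. By submodularity, if S and S′ are optimal for T ≤ T′ respectively, then S∧S′ is optimal for T.

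Let T = (A,B) ∈ 𝒯, and let e = uv ∈ δ(T) be positive, with u ∈ A. The pairs T_e and T are comparable. By symmetry assume T_e ≤ T.

Suppose S is optimal for a member T* ≤ T and has u in its first side, as S_e does. Let e′ ∈ δ_u(T) be positive. Then e′ ∈ δ(T*), so T* and T_{e′} are comparable. Thus S∧S_{e′} is optimal for the smaller of the two, and its bundle at u contains δ_u(S) and e′.

Repeating this step gives an optimal refinement whose bundle at u contains all positive edges of δ_u(T). That bundle has weight at most 1, since otherwise removing u from its side would decrease f_{x′}. □

For each edge set F and cross-free family 𝒯, we fix one subset of F given by Lemma 1 and call it the *reduction* of F for 𝒯. Across each T ∈ 𝒯 it consists of ν_F(T) disjoint stars.

The next lemma is the source of the constant 5/6.

**Lemma 2.** *Let 𝒯 be cross-free and x ∈ [0,1]^E. There is a random edge set F, with marginals at most x, such that 𝔼 g_F(T) ≥ (5/6) g_x(T) for all T ∈ 𝒯.*

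**Proof.** Take x′ from Lemma 1. Removing from the sides of T all nodes whose bundle has weight above 1 shows that

$$g_x(T)\le|Z_T|+\psi_{x'}(T).$$

Consider the polytope of vectors y ∈ [0,1]^E such that y(X) ≤ 1 for each bundle X with x′(X) ≤ 1, and y(X) ≥ 1 for every other bundle. It contains x′, and each ψ_y(T) is affine on it. So it suffices to round an extreme point y to a set F with marginals y and 𝔼 ν_F(T) ≥ (5/6)ψ_y(T).

Choose tight bundles whose restrictions to the fractional edges of y form a basis. Assign to each chosen bundle its fractional edges that lie in no smaller chosen bundle at the same node. By independence it gets at least one edge. Their values have an integer sum, so it gets at least two. Every edge is assigned at most twice, and there are as many chosen bundles as fractional edges. Hence every chosen bundle gets exactly two edges, and every fractional edge is assigned at both ends.

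We call two such edges a *junction*. Their values add up to 1, so their bundle has no other positive edge. The junctions arrange the fractional edges in cyclic sequences. By independence these have odd lengths, and all fractional values are 1/2.

In each sequence, of length ℓ say, choose a uniformly random junction. Give both its edges the same random value, 0 or 1 with equal probability, and alternate along the rest. Together with the edges of value 1, this defines F. The marginals are y, and a given junction lies entirely in F with probability 1/(2ℓ).

Fix T ∈ 𝒯. At each node u select edges of δ_u(T) of total value min{1, y(δ_u(T))}, in one of these forms: an edge of value 1, a junction, one edge of value 1/2, or nothing. This is possible because, by laminarity, a bundle with two fractional edges contains a junction.

The edges selected at both ends have total value at least ψ_y(T). They form node-disjoint paths, each of which is an edge of value 1 or a segment of a cyclic sequence. Since δ(T) is bipartite, a segment has m ≤ ℓ − 1 edges. The expected size of a maximum matching of F within it is at least

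$$\frac m2-\frac{m-1}{2\ell}\ \ge\ \frac m2\Big(1-\frac{m-1}{m(m+1)}\Big)\ \ge\ \frac56\cdot\frac m2 .$$

Summing over the paths completes the proof. □

## 4. Reduction to polynomially many pairs

From now on 0 < ε ≤ 1/20 is fixed, x ∈ P(G,k), and k ≥ C(log n)^C with C sufficiently large. Constants in O(·) depend only on ε and on the fixed parameters α and β introduced below.

A proper pair S is *λ-light* if |Z_S| ≤ (1 − ε)k and x(δ(S)) ≤ λk. A node set X *separates* (A,B) if A ⊆ X ⊆ V∖B.

**Lemma 3.** *For every λ ≥ 1 there are n^{O(λ)} node sets such that each λ-light pair is separated by one of them. If λ ≤ εk/24, a polynomial time procedure returns a random set that separates any given λ-light pair with probability at least n^{−O(λ)}.*

**Proof.** Suppose first that λ > εk/24. There are at most n^k = n^{O(λ)} choices of Z_S. All cuts of G∖Z_S have weight at least εk, so n^{O(λ)} of them have weight at most λk (Karger & Stein, 1996). This settles that case. For smaller λ, the first assertion follows from the second by repetition, as there are at most 3^n pairs.

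*The procedure.* Choose a node s at random. We maintain a partition of V into *blocks*, each with a root, starting from singletons. The block containing s always has root s.

In each round, every other block Q takes a flow of value k from its root to s, with edge capacities x and unit capacities on inner nodes. It exists because x ∈ P(G,k). Decompose the flow into paths. Give the arc (u,v) a weight φ_Q(u,v) ≤ x(uv), equal to the flow on the paths that first leave Q along it.

The *gate* of an arc is its head, except that each arc into s has a gate of its own. Thus a block has weight at most 1 at each gate, and at most 1 on each tail other than its root. Put

$$\rho=\frac{\varepsilon}{12\lambda},\qquad q=\frac1{\rho k}\le\frac12 .$$

Open each gate independently with probability q. At each open gate, each block Q independently selects at most one of its arcs, taking (u,v) with probability ρφ_Q(u,v). Every block that has selected arcs keeps one of them, and blocks are merged along the kept arcs. The root of a merged block is s if possible, and otherwise the head of a kept arc.

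After O(log n) rounds, put each block into X with probability 1/2.

*Analysis.* Fix a λ-light pair S = (A,B), and let Z = Z_S. With probability at least 1/n we have s ∉ Z, which we assume. Call a block *regular* if its root is outside Z. An arc of a regular block is *bad* if its tail is in Z or its edge is in δ(S). Bad arcs have total weight at most k + 2λk ≤ 3λk.

A round is *clean* if no gate in Z is open and no bad arc is selected. The gates behave independently. Each violates this condition with probability at most 1/2, and these probabilities add up to at most qk + 3λ. So, whatever the past, a round is clean with probability at least e^{−O(λ)}.

As long as all rounds are clean, the irregular blocks are singletons of Z, and no kept arc enters them. Hence no block meets both A and B.

Consider a regular block not containing s, whose arcs in δ(S) have weight at most εk/4. All but O(λ) regular blocks are of this kind. Its paths avoiding Z carry flow at least εk. At most εk/4 gates have bad weight above 1/ρ. So the block has weight at least εk/2 on arcs that are not bad, at gates outside Z of bad weight at most 1/ρ.

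Given that the round is clean, such an arc of weight φ is selected with probability at least qρφe^{−2} = φe^{−2}/k. The gates remain independent under this conditioning, so the block selects an arc with probability at least ε/20.

The number of regular blocks drops by at least half the number of those that select an arc. Hence, when each round in turn is conditioned to be clean, their expected number is O(λ) after O(log n) rounds. By Markov's inequality, the last step then places them all correctly with probability at least 2^{−O(λ)}. Removing the conditioning costs a factor n^{−O(λ)}. □

We say *light* for (16/ε)-light. A few cheap edges take care of the pairs that carry more weight.

**Lemma 4.** *There is H₀ ⊆ E with c(H₀) ≤ 2ε·cx such that every proper pair S with |Z_S| ≤ (1 − ε)k and H₀∩δ(S) = ∅ is light.*

**Proof.** Put each edge e into H₀ independently with probability εx(e). For a subgraph G′, consider the event that some set of at most j nodes covers all edges of H₀ in G′, while leaving weight at least t of G′ uncovered. We claim that its probability is at most 4^j e^{−εt/4}.

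We use induction on the number of nodes, the empty graph being trivial. Let v be a node, let d be its weighted degree in G′, and let N be the number of sampled edges of G′ at v. There are two cases.

- If v is not in the cover, its N sampled neighbours are. Deleting them and v leaves the same event with parameters j − N and t − d.
- If v is in the cover, we may assume N ≥ 1. Deleting v leaves parameters j − 1 and t.

The claim follows from

$$e^{\varepsilon d/4}\,\mathbb E\,4^{-N}+\tfrac14\Pr(N\ge1)\ \le\ e^{-\varepsilon d/2}+\tfrac14\min\{1,\varepsilon d\}\ \le\ 1 .$$

Now let λ = 2^i·16/ε for i ≥ 0. Apply the claim with j = k and t = λk to δ(X), for each set X that Lemma 3 gives for 2λ. The probability that the conclusion fails is at most Σ_i n^{O(λ)} e^{−ελk/8} < 1/2. The cost bound holds with probability at least 1/2. □

A proper pair is *β-thin* if all its bundles have x-weight at most βk. Since x(δ(u)) ≥ k for all u and x ≤ 1, a β-thin pair has width at least (1 − β)k.

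**Lemma 5.** *For every 0 < α ≤ ε/4 there are β > 0 and a family 𝒩 of n^{O(1)} pairs with the following properties.*

1. *Each T′ ∈ 𝒩 is α-thin, has at least εk/2 nodes on each side, and satisfies x(δ(T′)) ≤ 3αk².*
2. *For each β-thin pair T that has a light refinement, some T′ ∈ 𝒩 satisfies g_F(T′) ≤ g_F(T) + αk for all F ⊆ E.*

*Such a family can be constructed in polynomial time, with failure probability at most 4^{−n}.*

**Proof.** Let T = (A,B) be β-thin, where β ≤ α³/16 will be chosen below. Let S be a light refinement of T. Then x(δ(T)) ≤ 16k/ε + βk² ≤ 2βk², and both sides of T have at least 3εk/4 nodes.

We describe a random procedure that does not depend on T. With probability n^{−O(1)}, it returns a pair T′ = (A′,B′) satisfying 1 and

$$|A\setminus A'|+|B\setminus B'|\le\alpha k.\tag{4}$$

Inequality (4) implies 2, because (A∩A′, B∩B′) refines both pairs. The family 𝒩 is obtained by repeating the procedure and keeping the outputs that satisfy 1.

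First draw X by Lemma 3, and assume that it separates S. Put each node into a set U with probability t/k, where t is a constant. With probability at least e^{−2t}, the set U avoids Z_S, and we condition on this. Sample each edge e with probability x(e). Simultaneously move every node that has a sampled neighbour in U to the side of X containing one such neighbour. Call the resulting set X′.

A node of A∪B can be on the wrong side of X′ for two reasons only. Either a sampled edge of δ(T) joins it to U, or it lies in Z_S and has no sampled neighbour in U. Every node has weight at least εk towards V∖Z_S. So the expected number of wrong nodes is at most 4tβk + ke^{−εt}. Choose t, and then β, to make this at most αk/4. With probability at least 1/2 there are at most αk/2 wrong nodes. Let W consist of these nodes and Z_T. Then |W| ≤ k.

We now delete nodes from the bipartite graph δ(X′). While some node has weighted degree above αk, take the first such node v.

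- If v ∈ W, delete v.
- Otherwise delete all its remaining neighbours u with x(uv) ≥ α/4.

In the second case, v has weight at most βk towards nodes outside W. So the step deletes at least αk/2 nodes of W and at most 4βk/α other nodes. There are therefore at most 2/α such steps. We guess their positions at random, so that W need not be known. These steps delete at most αk/2 nodes outside W in total.

Let T′ consist of the two remaining sides. It satisfies (4), it is α-thin, and x(δ(T′)) ≤ αk|W| + x(δ(T)) ≤ 3αk². □

## 5. The rounding theorem

Lemma 2 concerns one cross-free family and holds only on average. The next theorem turns statements of this kind into a single highly connected subgraph. Thinness always refers to x.

**Theorem 4.** *Let 0 < β ≤ ε/10 and k ≥ C(log n)^C, where C = C(ε,β). Let x ∈ P(G,k), z ∈ [0,1]^E and 0 ≤ K ≤ k, with z(δ(v)) ≥ K for all v. Suppose that for every cross-free family 𝒯 of β-thin pairs there is a random set F_𝒯, with marginals at most z, such that*

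$$\mathbb E\,g_{F_{\mathcal T}}(T)\ge K\qquad\text{for all }T\in\mathcal T.$$

*Then G has a spanning subgraph of connectivity at least K − 8εk and cost at most (1 + 4ε)cz + 2ε·cx.*

The proof builds a random edge set that protects a chosen family of pairs and depends continuously on that choice. At a fixed point, the protected pairs are the weakest ones, so all pairs are good on average. We then prove concentration and apply Section 4.

### 5.1. A random edge set

Put D = 2/ε³, γ = ε/(208D) and r = ⌈γ^{−2}⌉. Choose an even integer L with 2(1 − γ)^{L/2} ≤ γ.

Let 𝒱 be the set of pairs with at least βk nodes on each side. Let 𝒲 consist of a symbol ∗ and of all (T,S) with T ∈ 𝒱 and S refining T. Fix a probability vector y on 𝒲.

Throughout, θ is uniform in (0, 1/|𝒲|). The families 𝒯_θ and 𝒮_θ consist of the first and second components of the indices (T,S) with y(T,S) > θ.

**Step 1.** Draw θ. If 𝒯_θ is a cross-free family of β-thin pairs, let F₁ be the reduction of F_{𝒯_θ} for 𝒯_θ. Otherwise let F₁ = ∅. Let z′ ≤ z be the marginals of F₁.

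**Step 2.** For J ⊆ E we define random *pieces*. Draw F₁ and a new, independent θ. If 𝒮_θ is not cross-free, there are no pieces. Otherwise let F₂ be the reduction of F₁ for 𝒮_θ.

At each node, scan the bundles of 𝒮_θ from smaller to larger. In each bundle form as many *couples* as possible, following a fixed order of the edges. A couple consists of an edge of J∖F₂ and an edge of F₂∖J, neither yet coupled at that node. In the end, every bundle meeting both J∖F₂ and F₂∖J contains a couple.

The couples arrange J△F₂ into paths and cycles. Break each couple independently with probability γ. The resulting components are the pieces. Given F₂ and θ, the piece containing a given edge has more than L edges with probability at most γ. For 1 ≤ |I| ≤ L put

$$q(I\mid J)=\gamma\,\Pr(I\text{ is a piece}).$$

**Step 3.** Let J₀ = ∅. Given J_t, select each set I independently with probability q(I | J_t). Let J_{t+1} be the symmetric difference of J_t and the union of the selected sets. Stop at J_r, and let m(e) < 1 be its marginals.

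**Step 4.** Let J⁺ contain each edge e independently with probability

$$\max\Big\{\varepsilon z(e),\ \frac{z(e)-m(e)}{1-m(e)}\Big\}.$$

The output is F = J_r ∪ J⁺.

The law of (𝒯_θ, 𝒮_θ) is continuous in y. Hence so are z′ and the law of F.

### 5.2. The fixed point

Define

$$v(T)=\mathbb E\,g_F(T)+\frac{2\,x(\delta(T))}{\beta k}+\omega(T),\qquad \phi(S)=|Z_S|+\frac{z'(\delta(S))}{D}+\omega(S).$$

Give the index (T,S) the value v(T) + ζ²φ(S), and give ∗ the value (1 − 2ε)k. Note that 0 ≤ ζ²φ(S) < ζ.

All values are continuous in y. Associate with y the probability vectors supported on the indices of minimum value. By Kakutani's fixed point theorem, some y is itself supported on those indices. We fix such a y. Let 𝒯 and 𝒮 be the families of first and second components in its support.

**Claim 1.** *The family 𝒯 is cross-free and consists of β-thin pairs. The family 𝒮 is cross-free, and its bundles have z′-weight at most 2D.*

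**Proof.** We may assume 𝒯 ≠ ∅. Let μ be the minimum of v over 𝒱. Each T = (A,B) ∈ 𝒯 has v(T) < μ + ζ and |Z_T| ≤ v(T) ≤ (1 − 2ε)k.

Suppose |A| ≤ εk/2. Then each node of A has weight at least k − |Z_T| − |A| ≥ (k − |Z_T|)/2 towards B. As |A| ≥ βk, this gives v(T) ≥ k, a contradiction. So both sides have more than εk/2 nodes, and removing one node from a side keeps T in 𝒱.

If the bundle at that node had weight above βk, its removal would change v by less than 1 − 2 + 1/4. The result would be below μ. Hence T is β-thin.

Let T and T′ = (A′,B′) in 𝒯 share an edge, with end u ∈ A∩A′. Suppose T∧T′ ∉ 𝒱. Then |A∩A′| < βk, while u has weight at most 2βk towards B∪B′. So v(T∧T′) ≥ |Z_{T∧T′}| ≥ (1 − 3β)k > μ. Thus v(T∧T′) ≥ μ in every case, and likewise v(T∨T′) ≥ μ. By submodularity and (3), T and T′ are comparable.

For (T,S) in the support, S minimizes φ among the refinements of T. Removing a node from a side of S gives the bound on its bundles.

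Finally, let (T,S) and (T′,S′) be in the support, with S and S′ sharing an edge. Then T and T′ share it, say with T ≤ T′. So S∧S′ refines T and S∨S′ refines T′. By minimality and (3), S and S′ are comparable. □

In particular, the exceptional cases of Steps 1 and 2 do not occur. Let z″ ≤ z′ be the marginals of F₂.

**Claim 2.** *We have m ≤ (1 + 3γ)z″. If X is a bundle of a pair that belongs to 𝒮_θ for every θ, then*

$$\Pr(J_r\cap X\ne\emptyset)\ge(1-5\gamma)\Pr(F_2\cap X\neq\emptyset).$$

**Proof.** In one round, an absent edge e is added with probability at most γz″(e). A present edge is removed with probability at least

$$1-e^{-\gamma(1-\gamma)(1-z''(e))}\ge\gamma(1-2\gamma)(1-z''(e)).$$

So the marginals m_t of J_t satisfy m_{t+1} ≤ (1 − γ + 2γ²)m_t + γz″. Hence m ≤ z″/(1 − 2γ).

Let p = Pr(F₂∩X ≠ ∅). If J_t misses X, then in the same way J_{t+1} meets X with probability at least γ(1 − 2γ)p.

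Suppose now that e ∈ J_t∩X and that J_{t+1} misses X. Some selected set I contains e and no edge of X∖J_t. There are two cases.

- I omits an edge of J_t∩X. Another selected set must then remove that edge. This has probability at most γ².
- I contains J_t∩X. Such a piece can arise only if F₂ misses X, or if X contains a couple and the first one is broken. This has probability at most γ(1 − p + γ).

Therefore p_t = Pr(J_t∩X ≠ ∅) satisfies

$$p_{t+1}\ge(1-\gamma-2\gamma^2)p_t+\gamma(1-2\gamma)p.$$

Iterating r times gives p_r ≥ (1 − 5γ)p. □

By Claim 2 and Step 4, the marginals of F lie between z and (1 + 2ε)z.

**Claim 3.** *Every pair in 𝒱 has v-value at least K − 4εk − 1.*

**Proof.** Take an index with y-weight at least 1/|𝒲|. It has minimum value. If it is ∗, we are done. Otherwise it is some (T,S), with T ∈ 𝒯_θ and S ∈ 𝒮_θ for every θ. It suffices to show that 𝔼 g_F(T) ≥ K − 4εk.

Suppose first that z′(δ(S)) ≥ 16Dk. The set J⁺ contains an independent sample of δ(S) with probabilities z′(e)/(8D). By Claim 1, a sampled edge meets no other with probability at least 1/2. So 𝔼 ν_F(T) ≥ k.

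Now suppose z′(δ(S)) < 16Dk. Let Y = Z_S∖Z_T, and let M be a maximum matching in J_r∩δ(S). Across S, the set F₂ consists of ν_{F₁}(S) disjoint stars. Claim 2 gives

$$\mathbb E|M|\ \ge\ \mathbb E\,\psi_{J_r}(S)\ \ge\ \mathbb E\,\psi_{F_2}(S)-13\gamma\,z'(\delta(S))\ \ge\ \mathbb E\,\nu_{F_1}(T)-|Y|-\varepsilon k.\tag{5}$$

We next match most of Y by edges of J⁺. The set F₁∩δ(T) consists of disjoint stars. Direct each of its edges towards an end of degree 1, and let a(u,u′) be the probability that the arc (u,u′) occurs. The total a-weight entering any node is at most 1.

Returning a node u ∈ Y to its side of S does not decrease φ. Hence z′(δ_u(T)) ≥ 3D/4, and the a-weight d_u leaving u is at least D/2 = ε^{−3}.

For u ∈ Y, mark the arc (u,u′) with probability a(u,u′)/(εd_u) ≤ ε²a(u,u′). This can be done within J⁺, independently for different edges and independently of M. Each u ∈ Y sends 1/ε marks in expectation, and each node receives at most ε². Therefore, given M and in expectation:

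- at most e^{−1/ε}|Y| nodes of Y send no mark;
- at most ε²(2|M| + |Y|) marks end in Y or at a node covered by M;
- at most ε|Y| pairs of marks have a common head.

Keep one mark for each node of Y that has one, and discard those in conflict. We obtain

$$\mathbb E\,\nu_F(T)\ge(1-3\varepsilon)\,(\mathbb E|M|+|Y|).$$

Combine this with (1), (5) and 𝔼 g_{F₁}(T) ≥ K. □

### 5.3. Concentration

We use the following inequality (Boucheron, Bousquet, Lugosi, & Massart, 2005, Theorems 2 and 4). Let U be a function of independent variables, and let U_i be its value when the ith variable is resampled. Put V⁺ = Σ_i 𝔼′(U − U_i)₊², where 𝔼′ averages over the resampling. Let Δ be a random variable with (U − U_i)₊ ≤ Δ for all i. Then, for p ≥ 2,

$$\|U-\mathbb EU\|_p=O\Big(\sqrt{p\,\|V^+\|_{p/2}}+p\,\|\Delta\|_p\Big).\tag{6}$$

**Claim 4.** *Let h(F) be g_F(T) for a fixed pair T, or the degree of a fixed node in F. For any constant a ≥ 2, if C is large enough, then h(F) ≥ min{k, 𝔼 h(F)} − εk with probability at least 1 − n^{−a}.*

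**Proof.** We write Õ(·) for bounds up to a factor (log n)^{O(1)}. We call a quantity *negligible* if it is at most exp(−Ω(log³ n)).

Let ĥ = min{h, 2k}. We show that ĥ(F) is within Õ(√k) of its mean with probability at least 1 − n^{−a}. This suffices. Indeed, if 𝔼 ĥ ≤ k, it also gives 𝔼 h ≤ 𝔼 ĥ + 1, since h ≤ n.

Every F has a *witness* W ⊆ F, of at most 2k edges, such that ĥ(F′) ≥ ĥ(F) − |W∖F′| for all F′. We take edges of a maximum matching, or edges at the fixed node.

*Cells.* At each node, partition the incident edges into the maximal bundles of 𝒮 and singletons. Call the parts *cells*. Each edge lies in two cells, one at each end, and couples are formed within cells. We use two properties.

- The number q(I | J) depends only on the restriction of J to the cells meeting I.
- By Claim 1, the sum of q(I | J) over the sets I meeting a cell σ is at most |J∩σ| + 2D.

Put Λ = log⁴ n. Call J *t-sparse* if it has at most Λ^t edges in every cell. A round starting from such a J is *typical* if each cell meets at most Λ^t log³ n selected sets. By Chernoff's bound, this fails with negligible probability. After a typical round the state is (t+1)-sparse, even if one selection is changed.

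*Sensitivity to the state.* Let h_t(J) be the expectation of ĥ(F) when the process continues from J_t = J. We prove the following by downward induction on t.

For every t-sparse J there are weights η(σ) ≥ 0 on the cells, with maximum Õ(1) and sum Õ(k), such that every t-sparse J′ satisfies

$$h_t(J)-h_t(J')\le\sum_{\sigma:\ J\cap\sigma\ne J'\cap\sigma}\eta(\sigma)+\text{negligible}.\tag{7}$$

For t = r, take η(σ) = 𝔼|W∩J∩σ|, where W is the witness of J∪J⁺.

Let t < r, and run one round from J. Let η′ be the weights of the resulting state, or zero if the round is not typical. Put η̄ = 𝔼 η′. Write η′(I) for the total η′-weight of the cells meeting I.

Let 𝒟 be the set of cells where J and J′ differ. Run a round from J′, making the same choices for the sets that meet no cell of 𝒟, and independent choices for the others. The new states differ only on 𝒟, and on the cells met by a set that is selected in one of the runs and meets 𝒟.

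Consider Step 2 for J, before couples are broken. Let N(σ,τ) be the expected number of sequences of at most L distinct edges of J△F₂ that start in σ, end in τ, and have consecutive edges coupled. The matrix N is symmetric, with row sums Õ(1).

Suppose a piece for J′, with at most L edges, meets a cell τ ∉ 𝒟 and also meets 𝒟. Follow it from τ to its first edge in a cell of 𝒟. The couples on the way are formed in cells outside 𝒟, so the same sequence occurs for J. Hence

$$\sum_{I\text{ meets }\tau\text{ and }\mathcal D}q(I\mid J')\le\sum_{\sigma\in\mathcal D}N(\sigma,\tau).$$

In the run from J′, these sets are selected independently of η′. So the induction hypothesis gives (7) with

$$\eta(\sigma)=\bar\eta(\sigma)+\mathbb E\sum_{\substack{I\text{ selected from }J\\ I\text{ meets }\sigma}}\eta'(I)+\sum_\tau N(\sigma,\tau)\,\bar\eta(\tau).$$

These weights do not depend on J′. In a typical round each cell meets Õ(1) selected sets, and each set meets at most 2L cells. So the bounds on the maximum and the sum are preserved over the constant number of rounds. This proves (7).

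*One round.* Condition on a t-sparse J_t, and put U = h_{t+1}(J_{t+1}). In a typical round, changing the choice for I decreases U by at most η′(I), up to a negligible term. Thus Δ = Õ(1), and up to a negligible term,

$$V^+\le\sum_{I\text{ selected}}\eta'(I)^2+\sum_I q(I\mid J_t)\,\eta'(I)^2=\tilde O(k).$$

In any other round, both quantities are at most n^{O(1)}. Apply (6) with p a large multiple of log n, and then Markov's inequality. We get |U − h_t(J_t)| = Õ(√k), except with probability n^{−a−1}.

The same holds for Step 4, where the witness gives Δ ≤ 1 and V⁺ ≤ 2k. Adding the r + 1 deviations proves the claim. □

### 5.4. Proofs of Theorems 4, 1 and 2

**Proof of Theorem 4.** Apply Lemma 5 with α = εβ/7. Let 𝒩 be the family and β′ the thinness parameter that it provides. Then 𝒩 ⊆ 𝒱, and Claim 3 gives, for every T′ ∈ 𝒩,

$$\mathbb E\,g_F(T')\ge K-4\varepsilon k-\frac{6\alpha k}{\beta}-2\ge K-5\varepsilon k.$$

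By Claim 4, with probability at least 1 − 1/n, we have g_F(T′) ≥ K − 6εk for all T′ ∈ 𝒩, and all degrees in F are at least K − εk. By Markov's inequality, c(F) ≤ (1 + 4ε)cz with probability at least ε. Fix F with all these properties, and take H₀ from Lemma 4. The set F∪H₀ has the stated cost.

Suppose that its connectivity is below K − 8εk. Then some proper pair S has |Z_S| < K − 8εk and no edge of F∪H₀ in δ(S). By Lemma 4, S is light. By the degree bound, each side has at least εk nodes.

Remove from the sides the O(1) nodes whose bundles have x-weight above β′k. The resulting pair T is light and β′-thin. So Lemma 5 gives T′ ∈ 𝒩 with

$$g_F(T')\le|Z_T|+\alpha k<K-6\varepsilon k,$$

a contradiction. □

**Remark 1.** Under the hypotheses of Theorem 4, suppose that cx ≤ b and cz ≤ (1 + 3ε)b. Replace each F_𝒯 by the empty set with probability 10ε, and multiply z and K by 1 − 10ε. The theorem then gives cost at most b and connectivity at least K − 18εk.

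**Proof of Theorem 1, part 1, and of Theorem 2.** Take β = ε/10, z = x and b = cx. Every β-thin pair has width at least (1 − β)k.

If x ∈ P(G,k), then (2) and Lemma 2 give the hypothesis of Theorem 4 with K = (5/6)(1 − β)k. If x ∈ R(G,k), the hypothesis holds by definition with K = (1 − β)k. In both cases, apply Remark 1 and rescale ε. □

## 6. Estimation algorithm

We may assume b > 0, and we delete the edges that cost more than b. For each k with C(log n)^C ≤ k < n, we run a test that accepts whenever κ ≥ k.

### 6.1. General framework

The test first computes x ∈ P(G,k) with cx ≤ b, and rejects if there is none. It then builds the family 𝒩 of Lemma 5 for α = ε²/6. Finally, it looks for a random edge set F that satisfies, in expectation,

$$g_F(T)\ge(1-2\varepsilon)k\ \ (T\in\mathcal N),\qquad |F\cap\delta(v)|\ge k\ \ (v\in V),\qquad \frac kb\,c(F)\le k.\tag{8}$$

There are polynomially many inequalities, and their terms are polynomially bounded. So the multiplicative weights method applies (Arora, Hazan, & Kale, 2012). It needs polynomially many calls to a routine that finds one edge set satisfying a given nonnegative combination of the inequalities. The multipliers may be rounded to polynomially bounded integers.

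If all calls succeed, the uniform distribution on the returned sets satisfies (8) in expectation up to an additive 1, and the test accepts. Otherwise it rejects.

### 6.2. The subproblem

**Lemma 6.** *Given polynomially bounded nonnegative integer multipliers, one can in polynomial time either find F satisfying the corresponding combination of (8), or conclude that κ < k.*

**Proof.** List each pair of 𝒩 as many times as its multiplier, and let s be the length of the list. Apply the following operations as long as possible, giving priority to the first.

1. If a listed pair has a bundle of x-weight above εk/2, remove that node from its side.
2. If two listed pairs share an edge and are incomparable, replace them by their meet and join.

All widths remain at least (1 − ε)k. Operation 1 cannot decrease a width. In operation 2, the end u ∈ A∩A′ of the shared edge has weight at most εk towards B∪B′, so n − |B∪B′| ≥ (1 − ε)k. The join is symmetric.

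The sum of x(δ(T)) over the list starts at no more than 3αk²s and never increases. So operation 1 occurs at most εks times. By (3), operation 2 occurs polynomially often between two uses of operation 1.

The final list is cross-free. For every F, the sum of g_F(T) over the list has increased by at most εks.

By (2), a k-node-connected subgraph of cost at most b satisfies the combination formed with the final list and right-hand sides (1 − ε)k. Any F that does so satisfies the original combination. It remains to maximize

$$\sum_T\nu_F(T)-\sum_{e\in F}d(e),$$

where T runs over the final list and d collects the degree and cost terms. Edges with d(e) < 0 can always be included, so we may set their coefficients to 0. By Lemma 1, we may then replace ν_F(T) by ψ_F(T) without changing the maximum.

The objective now consists of a linear term and a nonnegative reward for each bundle met by F. Use a binary variable for each edge. For each bundle X at each node, use a binary variable a_X carrying the reward and an integer variable a′_X ≥ 0. Require a_X + a′_X to equal the sum of a_Y + a′_Y over the children Y of X in the laminar family, plus the variables of the edges of X lying in no child.

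Every variable occurs in at most two equations, with coefficient ±1. Such integer programs are solvable in polynomial time by weighted matching (Edmonds & Johnson, 1970; Schrijver, 2003, Chapter 36). □

**Proof of Theorem 3.** By Lemma 6, the test accepts every k ≤ κ in its range.

Suppose that it accepts k, and that 𝒩 has the properties of Lemma 5. We may take β ≤ ε/10 there. Let F be the random set found, and let H₀ be given by Lemma 4. Consider a β-thin pair T.

If T has a light refinement, Lemma 5 gives 𝔼 g_F(T) ≥ (1 − 3ε)k.

Otherwise g_{H₀}(T) > (1 − ε)k. Indeed, suppose a refinement S has H₀∩δ(S) = ∅ and |Z_S| ≤ (1 − ε)k. It is proper because w(T) ≥ (1 − β)k, so it is light by Lemma 4, a contradiction.

Thus F∪H₀ satisfies the hypothesis of Theorem 4 with K = (1 − 3ε)k, and its marginals z have cz ≤ (1 + 3ε)b. By Remark 1, κ ≥ (1 − 21ε)k.

We may assume ε < 1/21. Return (1 − 21ε)k for the largest accepted k, or 0 if there is none. Some construction of 𝒩 fails with probability at most n4^{−n}. Rescaling ε completes the proof. □

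## 7. Conclusion

For connectivity requirements above a suitable power of log n, the linear relaxation of the kNCSP guarantees asymptotically 5/6 of the requirement at its own cost, and no more. So, unlike in the edge version, the effect of parity does not vanish as k grows. Conditions on expected matching numbers remove this loss, and they lead to an approximation scheme for the value of the budgeted problem in the same range.

Three questions remain open. The first is whether the subgraphs of Theorems 1 and 2 can be found in polynomial time. The second is whether the condition on k can be made independent of n. The third is whether an explicit family extending the F-node-partition inequalities gives the same guarantee as R(G,k).
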